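\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pr}{\boldsymbol{\rho}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\af}{af}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title[The Slowest Sensor]{The Slowest Sensor: Sharp Bounds on Finite Window Policies for POMDPs on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Finite window policies for partially observable Markov decision processes (POMDPs) are near optimal when the filter forgets its prior within the window. The Wasserstein bound of Demirci, Kara and Y\"uksel gets worse as the observation channel becomes more informative. We ask how much harm a channel can really do, and which channel does the most. For scalar systems with Gaussian noise and an increasing $\kappa$-Lipschitz drift, we show that the worst-case decay exponent of the filter stability terms, and of the loss of the finite window policy, is $(2+o(1))(1-\kappa)^2\log\frac1{1-\kappa}$ as $\kappa\to1$. It is attained by measuring the state modulo a suitable length. The state itself forgets at rate $1-\kappa$, so a sensor can nearly square the required window, and no sensor does worse. The upper bound comes from two criteria for totally positive kernels, valid for all channels and feedback policies. They also give the sharp order $\sigma^2$ of the exponent in the truncated Gaussian example of those authors, where one-step mixing and Dobrushin bounds give only $e^{-\Omega(1/\sigma^2)}$.
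\end{abstract}

\maketitle

\section{Introduction}

A controller that stores only its recent data must decide how much of it to store. We study how far this amount can depend on the sensor.

Let the state space $\X$ be a Borel subset of $\R$, and let the observation and action spaces $\Y$ and $\U$ be finite. The state $X_0$ has law $z_0^-$. Given the past, $Y_t$ has law $Q(\cdot|X_t)$ and $X_{t+1}$ has law $\T(\cdot|X_t,U_t)$. An admissible policy $\gamma$ selects $U_t$, possibly at random, from $(Y_{[0,t]},U_{[0,t-1]})$. The criterion is the expected discounted sum of a bounded continuous cost $c(X_t,U_t)$, with discount factor $\beta\in(0,1)$.

Write $z_t^-$ for the law of $X_t$ given $(Y_{[0,t-1]},U_{[0,t-1]})$. Write $\pi^z_{t,N}$ for the posterior of $X_{t+N}$ computed from the window $(Y_{[t,t+N]},U_{[t,t+N-1]})$ when $X_t$ is assigned the prior $z$.

Fix a reference prior $z^*$. The approximate model of \cite{KY23} is the finite MDP whose states are the windows. Its cost and the law of its next observation are computed from $\pi^{z^*}_{t,N}$. Let $\phi^N$ be an optimal stationary policy for it. After an arbitrary policy has acted for $N$ steps, we compare $\phi^N$ with an optimal continuation that uses $z_0^-$ and the whole history. The \emph{loss} $\mathcal R_N$ is the expected difference of their costs in the true system, discounted from time $N$.

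Our question is the following. \emph{For given dynamics, how long must the window be if it is to work for every channel $Q$, and which channel needs the longest window?}

\section{Literature Review and Contributions}

The loss is controlled by the filter stability terms
\[
L_t^N=\sup_\gamma E^\gamma_{z_0^-}\big\|\pi^{z_t^-}_{t,N}-\pi^{z^*}_{t,N}\big\|_{TV},
\qquad
\bar L_t^N=\sup_\gamma E^\gamma_{z_0^-}W_1\big(\pi^{z_t^-}_{t,N},\pi^{z^*}_{t,N}\big),
\]
where $\|\nu\|_{TV}=\sup_{|g|\le1}|\nu(g)|$ and we take the suprema over all admissible policies. Following \cite{KY22}, Kara and Y\"uksel \cite[Theorem 3]{KY23} proved that
\begin{equation}\label{KY}
\mathcal R_N\le\frac{2\|c\|_\infty}{1-\beta}\sum_{t\ge0}\beta^tL_t^N .
\end{equation}
Demirci, Kara and Y\"uksel \cite{DKY} obtained a counterpart in terms of $\bar L_t^N$. For compact $\X$ of diameter $D$, under the condition
\begin{equation}\label{alpha}
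\|\T(\cdot|x,u)-\T(\cdot|x',u)\|_{TV}\le\alpha|x-x'|,
\end{equation}
they bounded $\bar L^N_t$ geometrically with ratio $\alpha D(2-\delta(Q))/2$. Here $\delta$ is the Dobrushin coefficient. The factor $2-\delta(Q)$, which also appears in \cite{MY}, allows an informative channel to be worse than no channel. In their truncated Gaussian model \cite[Example 2]{DKY}, the conclusion covers all channels when the noise level satisfies $\sigma>\sqrt{2/\pi}$. That factor and that example are the source of our question.

Other rates that are uniform in the channel come from mixing conditions \cite{LO,CL} or from contraction of relative entropy \cite{BK}. They need distant states to have overlapping transition laws. For a Gaussian autoregression the relevant coefficients vanish, and for the truncated model they are $e^{-\Omega(1/\sigma^2)}$.

More is known when the channel is restricted. Whiteley \cite{W} showed that, for linear Gaussian signals and log-concave likelihoods, filters started from points contract in Wasserstein distance at the rate of the signal. The coupling bounds of \cite{DMR} and the recent finite-state rates of Mehta \cite{M} depend on the channel. Park and Tu \cite{PT} allow arbitrary channels on continuous state spaces, with bounds of order $1/N$ for predicting observations rather than the state. In the opposite direction, observations of a chain on a cycle can slow down or prevent forgetting \cite{K,DZ}. To our knowledge, the worst-case rate over all channels has not been determined even for the uncontrolled Gaussian autoregression.

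\medskip
\noindent{\bf Contributions.}
\begin{itemize}
\item[(i)] [The worst-case exponent] For $X_{t+1}=f(X_t,U_t)+W_{t+1}$, with Gaussian noise and $f(\cdot,u)$ nondecreasing and $\kappa$-Lipschitz, Theorem \ref{main} shows that the worst-case exponent of each of $L_t^N$, $\bar L_t^N$ and $\mathcal R_N$ is
\[
(2+o(1))\,(1-\kappa)^2\log\frac1{1-\kappa}\qquad(\kappa\to1).
\]
In particular, the rate in \cite{W} fails without log-concavity.
\item[(ii)] [Criteria that do not involve the channel] Theorems \ref{drift} and \ref{contr} give explicit rates for totally positive kernels, uniformly over channels and policies, with no smallness condition on $\alpha D$.
\item[(iii)] [Examples] For the model of \cite[Example 2]{DKY} with small $\sigma$, the worst-case exponent of the filter stability terms has order exactly $\sigma^2$. We also show that stochastic monotonicity cannot replace total positivity.
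\end{itemize}

Several tools are borrowed. Preservation of the likelihood ratio order is classical for POMDPs \cite{L}. Lemma \ref{cut} adapts the evolving set method of Morris and Peres \cite{MP}. Lemma \ref{gain} is a local form of the contraction of divergences by the Dobrushin coefficient \cite{CKZ}. The lower bound uses the determinant expansion of Karlin and McGregor \cite{KM} and fractional moments, as in \cite{DGLT}.

\section{Notation and Preliminaries}

\subsection{Overlap and affinity}
For finite measures, put $|\nu|=\nu(\X)$ and
\[
\ov(\nu,\nu')=|\nu\wedge\nu'|,\qquad \af(\nu,\nu')=\int\sqrt{d\nu\,d\nu'} .
\]
Both are jointly concave and positively homogeneous, and neither decreases when a Markov kernel is applied to the two measures. For probability measures,
\begin{equation}\label{lecam}
\ov\le\af,\qquad (1-\ov)^2\le1-\af^2,\qquad \af^2\le2\ov .
\end{equation}
We write $\T_u$ for the kernel $\T(\cdot|\cdot,u)$ and $Q_y\nu$ for the measure $Q(y|x)\nu(dx)$.

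\subsection{Ordered pairs of measures}

\begin{assumption}[Total positivity]\label{tp}
Each $\T_u$ has a density $p_u(x,z)$ with respect to a $\sigma$-finite measure, and
\[
p_u(x,z)p_u(x',z')\ge p_u(x,z')p_u(x',z)\qquad\text{for }x<x',\ z<z'.
\]
\end{assumption}

This holds for a nondecreasing drift with additive log-concave noise, and it survives truncation to an interval. We assume it for the rest of this section.

Fix measurable weights $h_+,h_-:\X\to(0,\infty)$ with $h_-(x)h_+(x')\ge1$ for $x<x'$. For a signed measure $\nu$ of total mass zero, let $\|\nu\|_h=\sup_g\nu(g)$, over bounded measurable $g$ such that
\[
|g(x')-g(x)|\le\sqrt{h_-(x)h_+(x')}\qquad(x<x').
\]
Then $\|\nu\|_{TV}\le2\|\nu\|_h$. If $h_\pm(x)=e^{\pm sx}$ with $s>0$, then also $W_1(\mu,\mu')\le\|\mu-\mu'\|_h/s$, because $a\le e^{a/2}$.

For a finite measure $\rho$ and a finite signed measure $\nu\ll\rho$, define
\[
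V_0(\nu,\rho)=\Big\|\nu-\frac{\nu(\X)}{\rho(\X)}\rho\Big\|_h,\qquad
V_{n+1}(\nu,\rho)=\max_u\sum_yV_n\big(Q_y(\nu\T_u),Q_y(\rho\T_u)\big),
\]
with $V_0(0,0)=0$. By induction, $V_n(\cdot,\rho)$ is the supremum of $\nu\mapsto\nu(g)$ over a symmetric family of bounded functions satisfying $\rho(g)=0$. It therefore obeys the triangle inequality for integrals, and it is unchanged when a multiple of $\rho$ is added to $\nu$.

\begin{definition}
An \emph{ordered pair} is $\pr=(\rho^+,\rho^-)=(\xi\rho,(1-\xi)\rho)$, where $\rho$ is a finite measure and $\xi:\X\to[0,1]$ is nondecreasing. It is a \emph{cut} if $\xi$ takes only the values $0$ and $1$. We put
\[
V_n(\pr)=V_n(\rho^+,\rho),\qquad H(\pr)=\sqrt{\rho^+(h_+)\,\rho^-(h_-)},
\]
with $0\cdot\infty=0$. For $r\in(0,1)$, $\pr_r$ is the cut $(1_{\{\xi>r\}}\rho,1_{\{\xi\le r\}}\rho)$.
\end{definition}

If $H(\pr)=0$, one component vanishes and $V_n(\pr)=0$. In bounding $V_n$ by $H$ we may therefore assume $0<H(\pr)<\infty$. In that case let $\mu^\pm$ be the probability measures proportional to $h_\pm\rho^\pm$, and put $\omega(\pr)=\ov(\mu^+,\mu^-)$.

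\begin{lemma}\label{order}
If $\pr$ is an ordered pair, so are $\pr\T_u$ and $Q_y\pr$. Moreover, $\sum_yH(Q_y\pr)\le H(\pr)$.
\end{lemma}

\begin{proof}
The operation $Q_y$ leaves $\xi$ unchanged, and the inequality is Cauchy--Schwarz. Let $d(z)=\int p_u(x,z)\rho(dx)$, and define $d^+$ in the same way from $\rho^+$. For $z<z'$ in the set $\{0<d<\infty\}$, which carries $\rho\T_u$, the difference $d^+(z')d(z)-d^+(z)d(z')$ equals
\[
\iint_{x<x'}(\xi(x')-\xi(x))\big[p_u(x,z)p_u(x',z')-p_u(x,z')p_u(x',z)\big]\rho(dx)\rho(dx')\ge0 .
\]
So $d^+/d$ is nondecreasing on that set, and it extends monotonically to $\X$.
\end{proof}

\begin{lemma}\label{cut}
For an ordered pair with $0<H(\pr)<\infty$,
\[
V_n(\pr)\le\int_0^1V_n(\pr_r)\,dr,\qquad
\int_0^1H(\pr_r)\,dr\le\Big(1-\frac{\omega(\pr)^2}8\Big)H(\pr),\qquad
V_0(\pr)\le\frac{H(\pr)}2 .
\]
\end{lemma}

\begin{proof}
We have $\rho^\pm=\int_0^1\rho_r^\pm\,dr$, which gives the first inequality. It also shows that
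\[
a(r)=\frac{\rho_r^+(h_+)}{\rho^+(h_+)},\qquad b(r)=\frac{\rho_r^-(h_-)}{\rho^-(h_-)}
\]
are probability densities on $(0,1)$. Since $a$ is nonincreasing and $b$ is nondecreasing,
\begin{align*}
\mu^+(\xi\le\tfrac12)&=\int_0^{1/2}\big(a(r)-a(\tfrac12)\big)dr\le\int_0^{1/2}a-\int_{1/2}^1a,\\
\mu^-(\xi>\tfrac12)&=\int_{1/2}^1\big(b(r)-b(\tfrac12)\big)dr\le\int_{1/2}^1b-\int_0^{1/2}b .
\end{align*}
The left sides add up to at least $\omega=\omega(\pr)$, so $\omega\le\int|a-b|$. By \eqref{lecam}, $\int\sqrt{ab}\le\sqrt{1-\omega^2/4}\le1-\omega^2/8$. This is the second inequality.

For a cut and a test function $g$ of $\|\cdot\|_h$,
\begin{align*}
\Big(\rho^+-\frac{|\rho^+|}{|\rho|}\rho\Big)(g)
&=\frac1{|\rho|}\iint(g(x')-g(x))\rho^-(dx)\rho^+(dx')\\
&\le\frac{\rho^-(\sqrt{h_-})\,\rho^+(\sqrt{h_+})}{|\rho|}
\le\frac{\sqrt{|\rho^-||\rho^+|}}{|\rho|}H(\pr)\le\frac{H(\pr)}2 .
\end{align*}
The first two inequalities extend this to all ordered pairs.
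\end{proof}

\subsection{From cuts to the filter stability terms}
If $\mu=qz^*$ with $q\in C^1(\R)$, put
\[
K(\mu)=\int_\R|q'(r)|\sqrt{z^*(h_-1_{\{x\le r\}})\,z^*(h_+1_{\{x>r\}})}\;dr ,
\]
using any such version $q$. Otherwise put $K(\mu)=\infty$. Let
\[
K^*=\max\Big\{K(z_0^-),\ \sup_{t,\gamma,Q}E^\gamma_{z_0^-}K\big(\T(\cdot|X_t,U_t)\big)\Big\}.
\]
This constant does not depend on the channel. It is finite if $\X$ is finite and $z^*$ has full support, and we bound it below in the continuous examples.

\begin{lemma}\label{convert}
Suppose that $V_N(\pr)\le e^{-\lambda N}H(\pr)$ for all cuts. Then, for all $t$ and $\gamma$,
\[
E^\gamma_{z_0^-}\big\|\pi^{z_t^-}_{t,N}-\pi^{z^*}_{t,N}\big\|_h\le K^*e^{-\lambda N}.
\]
\end{lemma}

\begin{proof}
Assume $K^*<\infty$. For $\mu\ll z^*$ put $F(\mu)=\sum_yV_N(Q_y\mu,Q_yz^*)$. Under a deterministic policy, $E_\mu\|\pi^\mu_{0,N}-\pi^{z^*}_{0,N}\|_h$ is the sum, over observation words, of $V_0$ evaluated at the two unnormalized filters. It is thus at most $F(\mu)$. Randomized policies are mixtures of deterministic ones.

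Let $K(\mu)<\infty$ and let $r_0$ be a median of $z^*$. Then
\[
\mu=q(r_0)z^*+\int q'(r)\big(1_{\{x>r\}}-1_{\{r_0>r\}}\big)z^*\,dr .
\]
The integral converges absolutely, since the square root in $K(\mu)$ is at least $\min\{z^*(x\le r),z^*(x>r)\}$. The hypothesis and Lemma \ref{order} give $F(\mu)\le K(\mu)e^{-\lambda N}$, which settles $t=0$.

For $t\ge1$, condition on $(Y_{[0,t-1]},U_{[0,t-1]})$. The conditional error is at most $F(z_t^-)$, and $z_t^-$ is the conditional expectation of $\T(\cdot|X_{t-1},U_{t-1})$. The triangle inequality for $F$ completes the proof.
\end{proof}

\section{Main Results}

Lemma \ref{order} says that no observation increases $H$ on average. We now show that the dynamics decrease it.

\subsection{A drift criterion for ordered states}
Define the tilted kernels $\T_u^\pm(dz|x)=h_\pm(z)\T(dz|x,u)/\T_uh_\pm(x)$.

\begin{theorem}\label{drift}
Let Assumption \ref{tp} hold, and let $\T_uh_\pm$ be finite. Suppose that there are $\lambda_0,b\ge0$ such that, for all $u$ and $x<x'$,
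\begin{equation}\label{driftcond}
\frac12\log\frac{\T_uh_-(x)\,\T_uh_+(x')}{h_-(x)\,h_+(x')}\le-\lambda_0+b\,\ov\big(\T_u^-(\cdot|x),\T_u^+(\cdot|x')\big).
\end{equation}
Then, for every channel, $L_t^N\le2K^*e^{-\lambda N}$ with $\lambda=\lambda_0-2b^2$.
\end{theorem}

\begin{proof}
Let $\pr$ be a cut with $0<H(\pr)<\infty$, and put $\pr'=\pr\T_u$. The measure $\rho^-\otimes\rho^+$ is carried by $\{x<x'\}$, so $H(\pr')<\infty$ by \eqref{driftcond}. Let $\tilde\mu^\pm$ be the probability measures proportional to $(\T_uh_\pm)\rho^\pm$. Then $\omega'=\omega(\pr')$ is the overlap of $\tilde\mu^-\T_u^-$ and $\tilde\mu^+\T_u^+$. Jensen's inequality, \eqref{driftcond} and concavity of the overlap give
\[
\frac{H(\pr)^2}{H(\pr')^2}=\iint\frac{h_-(x)h_+(x')}{\T_uh_-(x)\T_uh_+(x')}\,\tilde\mu^-(dx)\tilde\mu^+(dx')\ge e^{2\lambda_0-2b\omega'} .
\]
By Lemma \ref{cut},
\[
\int_0^1H(\pr'_r)\,dr\le e^{-\lambda_0+b\omega'-\omega'^2/8}H(\pr)\le e^{-\lambda}H(\pr).
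\]
Suppose that $V_n\le e^{-\lambda n}H$ on cuts, as is true for $n=0$. Since $(Q_y\pr')_r=Q_y(\pr'_r)$, Lemmas \ref{order} and \ref{cut} yield
\[
\sum_yV_n(Q_y\pr')\le e^{-\lambda n}\int_0^1\sum_yH(Q_y\pr'_r)\,dr\le e^{-\lambda(n+1)}H(\pr).
\]
Maximizing over $u$ completes the induction, and Lemma \ref{convert} applies.
\end{proof}

\subsection{A sharper bound for contractive dynamics}
The preceding proof gains only the square of the overlap. To find the exact exponent we need a gain that is linear in it.

\begin{assumption}\label{con}
Let $m_u(x)=\int z\,\T(dz|x,u)$. There are constants $\kappa\in[0,1)$, $\sigma>0$, $\eta\in(0,1]$ and $0<\ell\le\sigma/\sqrt{1-\kappa}$ such that, for all $u,x,x'$:
\begin{itemize}
\item[(i)] $|m_u(x)-m_u(x')|\le\kappa|x-x'|$;
\item[(ii)] $\int e^{s(z-m_u(x))}\T(dz|x,u)\le e^{s^2\sigma^2/2}$ for all $s\in\R$;
\item[(iii)] $\ov(\T(\cdot|x,u),\T(\cdot|x',u))\ge\eta$ whenever $|x-x'|\le\ell$.
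\end{itemize}
\end{assumption}

\begin{theorem}\label{contr}
Let Assumptions \ref{tp} and \ref{con} hold. For $\epsilon\in(0,\frac14]$, put
\[
s=\frac{(1-2\epsilon)(1-\kappa)\ell}{2\sigma^2},\qquad
\lambda=\frac{s^2\sigma^2}2=\frac{(1-2\epsilon)^2(1-\kappa)^2\ell^2}{8\sigma^2},\qquad h_\pm(x)=e^{\pm sx}.
\]
If $\lambda\le2^{-16}\epsilon^4\eta$, then for every channel
\[
L_t^N\le2K^*e^{-\lambda N},\qquad \bar L_t^N\le s^{-1}K^*e^{-\lambda N}.
\]
\end{theorem}

The proof needs one more lemma. Write $\af(\pr)=\af(\rho^+,\rho^-)$.

\begin{lemma}\label{gain}
Under Assumption \ref{con}(iii), for every interval $I$ of length at most $\ell$,
\[
\af(\pr\T_u)\ge\af(\pr)+\eta\Big(\sqrt{\rho^+(I)\rho^-(I)}-\af(\pr)\Big).
\]
\end{lemma}

\begin{proof}
Let $\nu,\nu'$ be carried by $I$. Separate their common part, and apply (iii) and concavity to the remainders. This gives
\[
\ov(\nu\T_u,\nu'\T_u)\ge(1-\eta)\ov(\nu,\nu')+\eta\min(|\nu|,|\nu'|).
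\]
Replace $\nu'$ by $a\nu'$ and integrate, using $\sqrt{xy}=\frac14\int_0^\infty\min(x,ay)a^{-3/2}da$. We obtain
\[
\af(\nu\T_u,\nu'\T_u)\ge(1-\eta)\af(\nu,\nu')+\eta\sqrt{|\nu||\nu'|}.
\]
Apply this to the restrictions of $\rho^\pm$ to $I$. The affinity of the restrictions to $I^c$ does not decrease under $\T_u$, and affinity is superadditive. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{contr}]
Put $\theta=2^{-11}\epsilon^3$ and
\[
\Phi(\pr)=H(\pr)-\theta\af(\pr).
\]
Since $h_+h_-=1$, we have $\af(\pr)=H(\pr)\af(\mu^+,\mu^-)\le H(\pr)$. Hence $V_0\le H/2\le\Phi$. Also $\sum_y\af(Q_y\pr)=\af(\pr)$, so
\begin{equation}\label{obs}
\sum_y\Phi(Q_y\pr)\le\Phi(\pr).
\end{equation}
Fix an ordered pair with $0<H<\infty$, and abbreviate $H=H(\pr)$, $\af=\af(\pr)$.

\smallskip
\emph{Step 1: large affinity.} Suppose that $a:=\af/H>\epsilon/4$. By \eqref{lecam}, $\omega(\pr)^2/8\ge a^4/32\ge\theta a$. Lemma \ref{cut} gives
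\begin{equation}\label{recut}
\int_0^1H(\pr_r)\,dr\le\Phi(\pr).
\end{equation}

\emph{Step 2: small affinity.} Suppose that $\af\le\epsilon H/4$. We claim that, for every $u$,
\begin{equation}\label{step}
\Phi(\pr\T_u)\le e^{-\lambda}H-\theta\af\le e^{-\lambda}\Phi(\pr).
\end{equation}
The function $m=m_u$ is nondecreasing by Assumption \ref{tp}, and it is $\kappa$-Lipschitz. So $e^{\pm sm(x)}\le C(1+e^{\pm sx})$, and
\[
\tilde H=\sqrt{\rho^+(e^{sm})\,\rho^-(e^{-sm})}
\]
is finite. By (ii), $H(\pr\T_u)\le e^\lambda\tilde H$.

Let $\tilde\mu^\pm$ be the probability measures proportional to $e^{\pm sm}\rho^\pm$. With respect to $\rho$, the density of $\tilde\mu^+$ is nondecreasing and that of $\tilde\mu^-$ is nonincreasing. Hence their quantile functions satisfy $\chi_+\ge\chi_-$. The function $k(x)=x-m(x)$ increases with slope at least $1-\kappa$. By Cauchy--Schwarz and Jensen,
\begin{equation}\label{gap}
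\frac H{\tilde H}=\sqrt{\tilde\mu^+(e^{sk})\,\tilde\mu^-(e^{-sk})}
\ge\int_0^1e^{s(k(\chi_+)-k(\chi_-))/2}
\ge\exp\Big(\frac{s(1-\kappa)}2\int_0^1(\chi_+-\chi_-)\Big).
\end{equation}
In particular $\tilde H\le H$. If $\tilde H\le e^{-2\lambda}H$, then \eqref{step} follows because $\af(\pr\T_u)\ge\af$.

Assume instead that $\tilde H>e^{-2\lambda}H$, so that $\tilde H\ge3H/4$. Put $x_+=\chi_+(\epsilon)$ and $x_-=\chi_-(1-\epsilon)$. We have $x_+-x_-\le\ell$. Otherwise $\chi_+-\chi_-\ge\ell$ on $[\epsilon,1-\epsilon]$, and the last exponent in \eqref{gap} would be at least $2\lambda$.

Let $S$ be the set where the density of $\tilde\mu^+$ exceeds that of $\tilde\mu^-$. Every point of $S$ lies above every point of $S^c=\X\setminus S$, and
\[
\tilde\mu^+(S^c)+\tilde\mu^-(S)=\ov(\tilde\mu^+,\tilde\mu^-)\le\af/\tilde H\le\epsilon/3 .
\]
Therefore
\[
\tilde\mu^+\big(S\cap(-\infty,x_+]\big)\ge\frac{2\epsilon}3,\qquad
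\tilde\mu^-\big(S^c\cap[x_-,\infty)\big)\ge\frac{2\epsilon}3 .
\]
Both sets are nonempty and the second lies below the first, so both are contained in $I=[x_-,x_+]$. The oscillation of $sm$ on $I$ is at most $s\ell\le1/2$. Thus
\[
\sqrt{\rho^+(I)\rho^-(I)}\ge\frac{2\epsilon}3e^{-1/4}\tilde H\ge\frac\epsilon2\tilde H .
\]
Lemma \ref{gain} now gives $\af(\pr\T_u)-\af\ge\eta\epsilon\tilde H/6\ge\eta\epsilon H/8$. Consequently
\[
\Phi(\pr\T_u)\le\big(e^\lambda-2^{-14}\epsilon^4\eta\big)H-\theta\af\le(e^\lambda-4\lambda)H-\theta\af,
\]
which proves \eqref{step}.

\smallskip
\emph{Step 3: induction.} Suppose that $V_n\le e^{-\lambda n}\Phi$ on all ordered pairs. By \eqref{obs} and \eqref{step}, $V_{n+1}\le e^{-\lambda(n+1)}\Phi$ on pairs of small affinity. These include all cuts, for which $\Phi=H$. Lemma \ref{cut} and \eqref{recut} extend the bound to the remaining pairs. Lemma \ref{convert} finishes the proof.
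\end{proof}

\begin{corollary}
Under Assumption \ref{tp}, Assumption \ref{con}(i)--(ii) and \eqref{alpha}, the bounds of Theorem \ref{contr} hold with
\[
\lambda=\frac{(1-\kappa)^2}{32\max(\alpha^2\sigma^2,\,2^{20})}.
\]
\end{corollary}

\begin{proof}
Take $\epsilon=1/4$, $\eta=1/2$ and $\ell=\min(1/\alpha,2^{-10}\sigma)$.
\end{proof}

\subsection{The worst-case exponent under Gaussian noise}
Let $\X=\R$ and
\begin{equation}\label{gauss}
X_{t+1}=f(X_t,U_t)+W_{t+1},
\end{equation}
where the $W_t$ are independent standard normal variables and each $f(\cdot,u)$ is nondecreasing and $\kappa$-Lipschitz. Take $z^*=\mathcal N(0,v)$ with $v=1/(1-\kappa^2)$. Take $z_0^-=qz^*$, where $q\in C^1(\R)$ and both $q$ and $q'$ are bounded. Put
\[
\tau=\frac1{1-\kappa},\qquad \lambda_\kappa=\frac{\log\tau}{\tau^2}.
\]
Let $\mathcal E_N$ be any one of the three quantities
\[
\sup_Q\sup_tL_t^N,\qquad \sup_Q\sup_t\bar L_t^N,\qquad \sup_Q\sup_{\|c\|_\infty\le1}\mathcal R_N ,
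\]
where $Q$ ranges over all channels with finitely many outputs.

\begin{theorem}\label{main}
For every $\epsilon_0>0$ there is $\kappa_0<1$ such that the following hold for $\kappa\in(\kappa_0,1)$ and all $N\ge1$, with constants $C,c_0>0$ that do not depend on $N$.
\begin{itemize}
\item[(i)] For every $f$ and $q$ as above, $\mathcal E_N\le Ce^{-(2-\epsilon_0)\lambda_\kappa N}$.
\item[(ii)] For $\U=\{0,1\}$, $f(x,u)=\kappa x$ and $q(x)=2/(1+e^{-x})$, we have $\mathcal E_N\ge c_0e^{-(2+\epsilon_0)\lambda_\kappa N}$.
\end{itemize}
\end{theorem}

With an uninformative channel, the system in (ii) has $\bar L_t^N=O(\kappa^N)$. Reducing the error by a factor $e$ then takes about $\tau$ more steps of memory. With the worst channel it takes about $\tau^2/(2\log\tau)$.

\begin{proof}[Proof of (i)]
Fix $\epsilon\in(0,\frac14]$, and apply Theorem \ref{contr} with $\sigma=1$ and $\ell^2=16(1-\epsilon)\log\tau$. We can take
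\[
\eta=2P(W_1>\ell/2)=\tau^{-2(1-\epsilon)+o(1)},\qquad
\lambda=2(1-\epsilon)(1-2\epsilon)^2\lambda_\kappa .
\]
For large $\tau$ we have $\ell^2\le\tau$ and $\lambda\le2^{-16}\epsilon^4\eta$. By \eqref{KY}, it remains to show that $K^*<\infty$.

The square root in the definition of $K$ is at most $\exp(-r^2/(4v)+C(1+|r|))$, so $K(z_0^-)<\infty$. The density of $\mathcal N(m,1)$ with respect to $z^*$ is $\sqrt v\exp(-(r-m)^2/2+r^2/(2v))$. Gaussian integration gives
\[
K(\mathcal N(m,1))\le\exp\Big(\frac{m^2}{4v-2}+C(1+|m|)\Big).
\]
For $\Psi(x)=e^{x^2/(3v)}$ it also gives $\T_u\Psi(x)=C\exp(f(x,u)^2/(3v-2))$. Now $|f(x,u)|\le\kappa|x|+C$ and
\[
\frac{\kappa^2}{4v-2}<\frac{\kappa^2}{3v-2}<\frac1{3v}.
\]
Hence $K(\T(\cdot|x,u))\le C\Psi(x)$ and $\T_u\Psi\le\Psi/2+C$. Since $z_0^-(\Psi)<\infty$, the expectation $E\Psi(X_t)$ is bounded over all times, policies and channels. Thus $K^*<\infty$.
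\end{proof}

\section{The Slowest Channel}

We prove Theorem \ref{main}(ii) by observing $X_t$ modulo $\ell$. The idea is that such a sensor reports the increments of the state almost exactly, but does not distinguish a path from its translate by $\ell$. The drift separates the two at rate $\ell^2/(8\tau^2)$, while ambiguous increments merge them at rate about $e^{-\ell^2/8}$. These rates balance near $\ell^2=16\log\tau$.

Fix $\epsilon\in(0,\frac14)$, let $\tau$ be large in terms of $\epsilon$, and put
\[
\ell^2=16(1+\epsilon)\log\tau,\qquad
\lambda_1=\frac{\ell^2}{8\tau^2}=2(1+\epsilon)\lambda_\kappa,\qquad g(x)=\frac1{1+e^{-x}}.
\]
In this section, constants may depend on $\tau$ and $\epsilon$ but not on $N$. Unmarked expectations use the stationary prior $z^*$. The path $X=(X_0,\dots,X_N)$ has density $w(x)\propto e^{-|Ax|^2/2}$, where
\[
(Ax)_0=\sqrt{1-\kappa^2}\,x_0,\qquad (Ax)_t=x_t-\kappa x_{t-1},
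\]
and $W=AX$ is a standard normal vector.

\subsection{A fractional moment bound}

\begin{lemma}\label{frac}
Let $R=\sum_kw(X+\ell k)/w(X)$, summed over $k\in(\mathbb Z+\frac12)^{N+1}$. Then
\[
ER^\epsilon\le Ce^{-\epsilon(1-2\epsilon)\lambda_1N}.
\]
\end{lemma}

\begin{proof}
The term indexed by $k$ is the product over $t$ of the independent factors $\exp(-\ell(Ak)_tW_t-\ell^2(Ak)_t^2/2)$. The $p$-th moment of such a factor is
\begin{equation}\label{mom}
\exp\big(-p(1-p)\ell^2(Ak)_t^2/2\big).
\end{equation}
Let $n=\lfloor\epsilon\tau^2\rfloor$. For a block of $n$ transitions, let $M(j,j')$ be the product of its $n$ factors, summed over all half-integer paths from $j$ to $j'$.

The constant path has $(Ak)_t=j/\tau$ with $j^2\ge1/4$. Its $\epsilon$-th moment is therefore at most $e^{-\epsilon(1-\epsilon)n\lambda_1}$.

Let $M_1(j,j')$ be the contribution of the nonconstant paths. We use the identity
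\[
(k_t-\kappa k_{t-1})^2=\kappa(k_t-k_{t-1})^2+(1-\kappa)^2k_t^2+\kappa(1-\kappa)(k_t^2-k_{t-1}^2).
\]
Put $\zeta=e^{-\kappa\ell^2/8}$ and $\vartheta=\kappa(1-\kappa)\ell^2/8$, and note that $2n\zeta=O(\tau^{-2\epsilon})$ as $\tau\to\infty$. At most $(2n)^i$ paths from $j$ have $\sum_t|k_t-k_{t-1}|=i$. Subadditivity of the square root and \eqref{mom} with $p=1/2$ give
\[
EM_1(j,j')^{1/2}\le2e^{-\vartheta(j'^2-j^2)}(2n\zeta)^{\max(1,|j'-j|)} .
\]
Since $EM_1^\epsilon\le(EM_1^{1/2})^{2\epsilon}$, we obtain, for every $j$ and large $\tau$,
\begin{equation}\label{block}
\sum_{j'}e^{2\epsilon\vartheta(j'^2-j^2)}EM(j,j')^\epsilon
\le e^{-\epsilon(1-\epsilon)n\lambda_1}+10(2n\zeta)^{2\epsilon}
\le e^{-\epsilon(1-2\epsilon)n\lambda_1}.
\end{equation}
For the last step, the first term is at least $\tau^{-2\epsilon^2}$, the second is $O(\tau^{-4\epsilon^2})$, and $n\lambda_1\to\infty$.

Split $\{0,\dots,N\}$ into the time $0$, then $\lfloor N/n\rfloor$ blocks, then fewer than $n$ single steps. These pieces are independent. Apply $(\sum a_i)^\epsilon\le\sum a_i^\epsilon$ to the sum over the values of $k$ at their endpoints. Each final step contributes at most
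\[
\sup_j\sum_{j'}e^{-\epsilon(1-\epsilon)\ell^2(j'-\kappa j)^2/2}<\infty .
\]
Insert the factor $e^{2\epsilon\vartheta j^2}\ge1$ at the end of the last block, and apply \eqref{block} backwards. What remains at time $0$ is
\[
\sum_j\exp\Big(2\epsilon\vartheta j^2-\tfrac12\epsilon(1-\epsilon)(1-\kappa^2)\ell^2j^2\Big).
\]
This is finite because $\kappa/4<(1-\epsilon)(1+\kappa)/2$.
\end{proof}

\subsection{Conditional correlation under the modulo channel}

\begin{lemma}\label{cov}
Let $\Gamma=\Cov\big(g(X_0),g(X_N)\mid X_t\bmod\ell,\ 0\le t\le N\big)$. Then
\[
E\Gamma^2\ge c_0e^{-(1+7\epsilon)\lambda_1N}.
\]
\end{lemma}

\begin{proof}
Put $Z(x)=\sum_{k\in\mathbb Z^{N+1}}w(x+\ell k)$. The observations have density $Z$ on $[0,\ell)^{N+1}$. Given them, $X$ has the law $\Pi=w/Z$ on a coset of $\ell\mathbb Z^{N+1}$.

Express the covariance through two independent paths drawn from $\Pi$. This gives a sum of $2\times2$ minors of the joint law of $(X_0,X_N)$. Expanding them by the Cauchy--Binet formula yields
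\[
\Gamma=\sum\Pi(x)\Pi(x')\,(g(x_0')-g(x_0))(g(x_N')-g(x_N))\prod_{t=1}^N\Big(1-e^{-\kappa(x'_{t-1}-x_{t-1})(x'_t-x_t)}\Big),
\]
where the sum is over pairs of paths in the coset with $x_t<x_t'$ for all $t$. Every term is nonnegative. Keeping those with $x'=x+\ell\one$, we get
\begin{equation}\label{GS}
\Gamma\ge(1-e^{-\kappa\ell^2})^NS,\qquad S=\sum_x\Pi(x)\Pi(x+\ell\one)G(x),
\end{equation}
where $G(x)=(g(x_0+\ell)-g(x_0))(g(x_N+\ell)-g(x_N))\in(0,1)$.

Let $\Theta=\ell^2|A\one|^2/8=\lambda_1N+\ell^2(1-\kappa^2)/8$. Subadditivity of the square root gives
\[
E\sqrt S\le\int\sqrt{w(x)w(x+\ell\one)}\,dx=e^{-\Theta}.
\]
Next, $w(x-\frac\ell2\one)w(x+\frac\ell2\one)=e^{-2\Theta}w(x)^2$. A translation of the variable gives
\[
ES=\int\frac{w(x)w(x+\ell\one)G(x)}{Z(x)}\,dx=e^{-2\Theta}\,E\,\frac{G(X-\frac\ell2\one)}{R}.
\]
By stationarity, $E\log G(X-\frac\ell2\one)$ is a finite constant. Jensen's inequality and Lemma \ref{frac} imply
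\[
\log ES\ge-2\Theta-C-\epsilon^{-1}\log ER^\epsilon\ge-(1+2\epsilon)\lambda_1N-C' .
\]
By H\"older's inequality,
\[
ES^2\ge\frac{(ES)^3}{(E\sqrt S)^2}\ge c_0e^{-(1+6\epsilon)\lambda_1N}.
\]
Finally, $(1-e^{-\kappa\ell^2})^2\ge e^{-\epsilon\lambda_1}$ for large $\tau$, so \eqref{GS} proves the lemma.
\end{proof}

\subsection{Performance loss of the finite window policy}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Consider the finite channels
\[
Y_t=\big\lfloor2^j(X_t\bmod\ell)/\ell\big\rfloor,
\]
and let $\Gamma_j=\Cov(g(X_0),g(X_N)\mid Y_{[0,N]})$. By martingale convergence, $\Gamma_j\to\Gamma$ boundedly. For each $N$, fix $j$ with $2E\Gamma_j^2\ge E\Gamma^2$.

Put $a=\pi^{z_0^-}_{0,N}(g)$ and $a^*=\pi^{z^*}_{0,N}(g)$. Since $z_0^-=2gz^*$, Bayes' formula gives $a-a^*=\Gamma_j/E[g(X_0)|Y_{[0,N]}]$. Therefore
\begin{equation}\label{sq}
E_{z_0^-}(a-a^*)^2=2E\,\frac{\Gamma_j^2}{E[g(X_0)|Y_{[0,N]}]}\ge E\Gamma^2 .
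\end{equation}
The function $g$ is $1$-Lipschitz and takes values in $[0,1]$. So $L_0^N$ and $\bar L_0^N$ are both at least $E_{z_0^-}|a-a^*|\ge E\Gamma^2$.

For the loss, take $c_r(x,u)=u(g(x)-r)$ with $r\in[0,1]$. Actions affect neither the state nor the observations, so optimal policies in both the true and the approximate model minimize the current conditional cost. The expected excess cost of $\phi^N$ is then nonnegative at every stage. At time $N$, if $r$ lies strictly between $a$ and $a^*$, the policy $\phi^N$ takes the wrong action and loses $|a-r|$. Averaging over $r$ gives
\[
\sup_{r\in[0,1]}\mathcal R_N\ge\tfrac12E_{z_0^-}(a-a^*)^2\ge\tfrac12E\Gamma^2 .
\]
Lemma \ref{cov} completes the proof, once $\epsilon$ is chosen with $2(1+\epsilon)(1+7\epsilon)\le2+\epsilon_0$.
\end{proof}

\begin{remark}\label{pos}
The period $\ell$ does not depend on $N$, but the resolution $j$ and the threshold $r$ do. For fixed $N$ and $j$, the left side of \eqref{sq} changes continuously when the channel is mixed with uniform noise. The lower bound therefore also holds among channels with $\inf_{x,y}Q(y|x)>0$.
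\end{remark}

\section{Examples}

\subsection{Uncountable state space: the truncated Gaussian model}

\begin{example}\label{trunc}
As in \cite[Example 2]{DKY}, let $\X=[0,1]$ and $\U=\{0,\dots,\bar u\}$, and let $\T(\cdot|x,u)$ be $\mathcal N(x+u,\sigma^2)$ conditioned on $[0,1]$. Take $\sigma\le1$, $z^*$ uniform, and $z_0^-$ with a $C^1$ density $q$. We show that, with universal constants and for every channel,
\begin{equation}\label{truncbound}
2\bar L_t^N\le L_t^N\le C\Big(\int_0^1|q'|+\frac{\bar u+1}{\sigma^2}\Big)e^{-c_0\sigma^2N}.
\end{equation}

Let $\psi(x)=2x-x^2$, $h_+=1+\epsilon\psi$ and $h_-(x)=h_+(1-x)$, with $0<\epsilon\le1$. For $x<x'$, put $\Delta=x'-x$ and $o=\ov(\T(\cdot|x,u),\T(\cdot|x',u))$. Let $\Lambda$ be twice the left side of \eqref{driftcond}. We claim that
\begin{equation}\label{claim}
\Lambda\le-\epsilon\sigma^2+C\epsilon\sigma\,o .
\end{equation}

For $u=0$, integration by parts gives
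\begin{align*}
\T_0\psi(x)-\psi(x)&=-\sigma^2+\sigma^2(2-x)p_0(x,0)-\sigma^2(1-x)p_0(x,1)\\
&\le-\sigma^2+C\sigma e^{-x^2/(2\sigma^2)} .
\end{align*}
Here we used that $\mathcal N(x,\sigma^2)$ gives $[0,1]$ mass at least $1/3$. Now use $\log y\le y-1$, the symmetry $x\mapsto1-x$, and $\min(x',1-x)\ge\Delta$. We get $\Lambda\le-\epsilon\sigma^2+C\epsilon\sigma e^{-\Delta^2/(2\sigma^2)}$. Integrating the smaller density within distance $\sigma/2$ of $(x+x')/2$ gives $o\ge c_0e^{-\Delta^2/(4\sigma^2)}$. This proves \eqref{claim}.

For $u\ge1$, let $Z$ have law $\T(\cdot|x,u)$. Then $1-Z$ is stochastically smaller than $|\mathcal N(0,\sigma^2)|$, so $E(1-Z)\le\sigma$. Hence
\[
\T_uh_-\le1+2\epsilon\sigma,\qquad \T_uh_+\le1+\epsilon,\qquad h_-(x)h_+(x')\ge1+\epsilon(1+\Delta),
\]
and so $\Lambda\le2\epsilon\sigma-\epsilon\Delta/3$. This proves \eqref{claim} for $\Delta\ge9\sigma$. Also $p_u(x',z)\ge p_u(x,z)e^{-\Delta(1-z)/\sigma^2}$, so $o\ge e^{-\Delta/\sigma}$ by Jensen's inequality. This proves \eqref{claim} for $\Delta<9\sigma$.

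Since $1\le h_\pm\le2$, tilting reduces the overlap by at most a factor $2$. Theorem \ref{drift} applies with $\lambda_0=\epsilon\sigma^2/2$ and $b=C\epsilon\sigma$, and a small universal $\epsilon$ gives $\lambda\ge c_0\sigma^2$. The square root in $K$ is at most $1$ and vanishes outside $[0,1]$. Each transition density is unimodal and bounded by $C(\bar u+1)/\sigma^2$. This bounds $K^*$ and proves \eqref{truncbound}.

The order $\sigma^2$ is sharp as $\sigma\to0$. The kernel $\T_0$ is reversible and positive semidefinite. Its stationary law $\nu$ is symmetric about $1/2$, with density between $1/3$ and $3$, and $E_\nu(X_1-X_0)^2\le3\sigma^2$. The spectral theorem and Jensen's inequality give
\[
\Cov_\nu(X_0,X_N)\ge c_0(1-C\sigma^2)^N .
\]
Under the priors $\nu$ and $2x\,\nu(dx)$, the means of $X_N$ differ by twice this covariance. With an uninformative channel, one of these two priors therefore has $\bar L_0^N\ge c_0(1-C\sigma^2)^N$. In contrast with Theorem \ref{main}, no sensor reduces the exponent of this model by more than a constant factor.
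\end{example}

\subsection{Finite state space: the role of total positivity}

\begin{example}
Let $\T$ be an uncontrolled, irreducible, aperiodic and totally positive matrix on $\{1,\dots,n\}$. Let $\iota(i)=i$, let $\bar\iota$ be its stationary mean, and put $\psi=\sum_{k\ge0}\T^k(\iota-\bar\iota)$. Then $\psi$ is strictly increasing, $\T\psi$ is nondecreasing, and $\psi-\T\psi=\iota-\bar\iota$. After relabeling $i$ as $\psi(i)$, Assumption \ref{con} holds with
\[
\kappa=1-\frac1{\max_i(\psi(i+1)-\psi(i))},
\]
with $\eta=1$ and any small $\ell$. Part (ii) is Hoeffding's lemma. So if $z^*$ has full support, $L_t^N$ decays exponentially, uniformly over all channels.
\end{example}

\begin{example}
The following version of Kaijser's example \cite{K} shows that stochastic monotonicity is not enough. Let $B_t$ be independent fair bits, and put
\[
X_t=3B_t+B_{t-1}\in\{0,1,3,4\},\qquad Y_t=B_t+B_{t-1}\bmod2 .
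\]
The kernel is stochastically monotone. It satisfies Assumption \ref{con} with $\kappa=1/2$, $\sigma=3/2$, $\eta=1$ and any $\ell<1$. Started from the point $0$, the filter is the point mass at $X_N$. Started from the uniform law, it is uniform on $\{X_N,4-X_N\}$. Thus $\bar L_0^N\ge1$ for all $N$.
\end{example}

\section{Implications on Learning}

Suppose that actions are explored independently at random, that the state is positive Harris recurrent, that $Q$ is positive, and that every window--action pair is visited infinitely often. With step sizes given by reciprocal visit counts, finite window Q-learning then converges to the solution of the approximate model in which $z^*$ is the invariant law under exploration \cite{KY23}.

Our exponents do not depend on $z^*$, which enters only through $K^*$. In Example \ref{trunc}, the invariant law has a smooth positive density, so $K^*<\infty$. For every $\sigma\le1$ and every positive channel, the learned policy satisfies
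\[
\mathcal R_N\le\frac{4\|c\|_\infty K^*}{(1-\beta)^2}\,e^{-c_0\sigma^2N}.
\]
In Theorem \ref{main}(ii), $z^*$ is already the invariant law. By Remark \ref{pos}, that lower bound applies to the limit of Q-learning, so further training does not remove it.

\section{Conclusion}

For monotone contractions with Gaussian noise, the worst channel lowers the exponent of the finite window error from about $1-\kappa$ to $(2+o(1))(1-\kappa)^2\log\frac1{1-\kappa}$, and a modulo sensor attains this value. The constant is sharp as $\kappa\to1$. We have not determined the exponent at a fixed $\kappa$, nor optimized the prefactors. The proofs rely on the order of the line, and they leave the slowest sensor in higher dimensions undetermined.

\end{document}
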